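# The Age of Information Region of Large Rayleigh Capture Networks under Adaptive Random Access with Small Attempt Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adaptation can reduce Age of Information (AoI) when spatially distributed, saturated nodes share an interference-limited Rayleigh capture channel using small attempt probabilities. At SIR threshold $\theta=1$, the gain over static random access in a large network is a factor of two, in every topology and over the whole AoI region. The lower bound holds for every network size and covers policies that know all node locations and the entire past. Its only loss is a term linear in the attempt probabilities of successful packets. The bound is asymptotically attained by a variant of threshold ALOHA in which a node uses only its AoI target, its acknowledgments, and a common frame boundary. The key result is that the Poisson throughput region of the capture channel is convex for every topology if and only if $\theta=1$. For every $\theta$, we also find the limiting AoI region when nodes lie on finitely many rings. For each $\theta\neq1$, the gain exceeds two in some topology.

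## I. Introduction

Monitoring networks collect short updates from many devices, and the usefulness of an update decays quickly. Age of Information (AoI) [1] quantifies this decay as the age of the newest update held by the receiver. Random access is attractive in such networks because it needs no schedule. Its performance depends on geometry, since a packet from a nearby node can be decoded while a simultaneous packet from a distant node is lost.

In [2], Jones and Modiano study AoI under this capture model, building on the spatial ALOHA of [3]. Their policies are *static*: each node transmits with a fixed probability that depends on the node locations. They prove that the resulting AoI region $H$ is convex and optimize several objectives over it. At threshold $\theta=1$, they give the asymptotic bound $eN/2$ on the min-max AoI of $N$ nodes. These policies are implemented in [4]. Combining them with age thresholds is left as a future direction in [2].

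Age thresholds are well understood on the collision channel. Threshold ALOHA [5], [6] lowers AoI from $eN$ to $1.4169N$. In [7], the authors reach $eN/2$ by thinning traffic according to age, and show that a symmetric access scheme with sum throughput $C$ gives AoI $N/(2C)$ asymptotically. In [8], age thresholds are analyzed in Poisson networks of transmitter-receiver pairs. The protocols of [9], [10] instead let a node transmit with probability one at a prescribed age, and converge to a collision-free schedule.

These results do not determine what adaptation can achieve under capture. An adaptive policy can favor one group of locations in some slots and another group in others. It therefore has access to the convex hull of a throughput region, and convexity of $H$ does not make that region convex. On the collision channel, it is the *complement* of the finite-user throughput region that is convex [11]. With multipacket reception, convexity has been characterized for two users [12]. For statistically identical users, controlled ALOHA is governed by the best Poisson load [13], but there the region is one-dimensional.

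In this work, we settle the convexity question for the Poisson region with any number of distances, and use it to obtain the following results.

1. The Poisson throughput region is convex for every topology if and only if $\theta=1$ (Theorem 1).
2. At $\theta=1$, the AoI vector $\boldsymbol h$ of any policy satisfies $(1+e\sigma/4)(2\boldsymbol h-\boldsymbol 1)\in H$. Here $\sigma$ is at most the largest attempt probability the policy uses. For $\theta>1$, the same holds with an extra factor $\sqrt\theta$ (Theorem 2).
3. For every $\theta$ and every $\boldsymbol h\in H$, a threshold policy gives node $i$ an AoI of at most $(\frac12+\epsilon)h_i$ plus a constant depending only on $\epsilon$ and $\theta$. All nodes use the same small attempt probability, whatever their distance (Theorem 4).
4. For many nodes on finitely many rings, we find the exact limiting AoI region of policies with $\sigma\to0$, at every $\theta$ (Theorem 5). It equals half the static region for all ring configurations exactly when $\theta=1$.

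Thus at unit threshold, as long as attempt probabilities stay small, a controller with complete information asymptotically gains nothing over a timer and an acknowledgment. We also show that for $\theta\ge1$, spreading the nodes apart can only enlarge the Poisson region (Theorem 3).

The restriction on $\sigma$ is necessary. Schedules, including those of [9], [10], keep $\sigma$ bounded away from zero and can do better. Thinning by age and the bound relating AoI to throughput are taken from [7], [14]. Our contributions are the convexity theorem, the converse it yields, and an achievability proof that is uniform over topologies.

Section II describes the model, and Section III studies the Poisson region. Section IV proves the lower bound. Section V presents the threshold policy and the asymptotic results. Longer proofs are in the Appendix.

## II. System Model

We use the channel model of [2]. There are $N$ nodes at fixed distances $\boldsymbol r=(r_1,\dots,r_N)$ from a base station. Node $i$ has mean received power $P_i=r_i^{-\beta}$, where $\beta>0$. Time is slotted, and every transmission carries a fresh update.

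Received powers are multiplied by unit-mean exponential fading variables, independent across nodes and slots. Noise is neglected. A packet is decoded when its signal to interference ratio (SIR) exceeds $\theta>0$. Define

$$K_{ij}\triangleq\frac{\theta P_j}{P_i+\theta P_j},\qquad \kappa\triangleq K_{ii}=\frac{\theta}{1+\theta}.$$

Note that $K_{ij}\ge\kappa$ whenever $P_j\ge P_i$. A decoded packet carries more than a fraction $\kappa$ of the total received power. Hence a slot has at most $1/\kappa$ successes, and at most one if $\theta\ge1$.

If nodes transmit independently with probabilities $\boldsymbol p$, then node $i$ succeeds with probability [2], [3]

$$\tau_i(\boldsymbol p)=p_i\prod_{j\ne i}(1-K_{ij}p_j).\tag{1}$$

Let $s_i(t)$ indicate a success of node $i$ in slot $t$. Its AoI starts at $A_i(1)=1$. We have $A_i(t+1)=1$ if $s_i(t)=1$, and $A_i(t+1)=A_i(t)+1$ otherwise. The time average AoI is

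$$h_i\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[A_i(t)].$$

A *static* policy uses the same $\boldsymbol p$ in every slot and has $h_i=1/\tau_i(\boldsymbol p)$. The static AoI region is

$$H(\boldsymbol r)\triangleq\{\boldsymbol h\in(0,\infty)^N:\ 1/\boldsymbol h\le\boldsymbol\tau(\boldsymbol p)\text{ for some }\boldsymbol p\in[0,1]^N\}.$$

Inequalities and quotients of vectors are componentwise throughout.

A general *policy* chooses $\boldsymbol p(t)$ as a function of information $\mathcal F_t$. This may include the topology, the entire past of the network, and shared randomness. Given $\mathcal F_t$, nodes transmit independently with probabilities $\boldsymbol p(t)$. The fading in slot $t$ is independent of $\mathcal F_t$ and of these decisions. Centralized scheduling is the special case $\boldsymbol p(t)\in\{0,1\}^N$.

We define the *predictability* of a policy as

$$\sigma\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N\mathbb E[p_i(t)s_i(t)].$$

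This is the sum throughput, with each success weighted by the probability with which it was attempted. Round robin has $\sigma=1$. If all attempt probabilities are at most $\bar p$, then $\sigma\le\bar p/\kappa$, and $\sigma\le\bar p$ when $\theta\ge1$. In particular, threshold ALOHA with attempt probability of order $1/N$ has $\sigma\to0$.

## III. Poisson Achievability Region

For a load vector $\boldsymbol g\ge\boldsymbol 0$, define

$$\Psi_i(\boldsymbol g)\triangleq g_i\,e^{-(K\boldsymbol g)_i}.$$

This is the throughput from location $i$ when each location $j$ emits an independent Poisson number of packets with mean $g_j$. The *Poisson region* is

$$R(\boldsymbol r)\triangleq\{\boldsymbol x\ge\boldsymbol 0:\ \boldsymbol x\le\Psi(\boldsymbol g)\text{ for some }\boldsymbol g\ge\boldsymbol 0\}.$$

Lowering a load $g_i>1/\kappa$ to $1/\kappa$ decreases no coordinate of $\Psi$, so $R$ is compact. It follows that $R=\{\boldsymbol x\ge\boldsymbol 0:\gamma(\boldsymbol x)\le1\}$, where

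$$\gamma(\boldsymbol x)\triangleq\inf_{\boldsymbol g>\boldsymbol 0}\ \max_i\frac{x_i}{\Psi_i(\boldsymbol g)}.$$

The function $\gamma$ is monotone, positively homogeneous, and upper semicontinuous. Thus $\gamma(\boldsymbol x)=\lim_{\delta\downarrow0}\gamma(\boldsymbol x+\delta\boldsymbol 1)$, and it suffices to prove inequalities for $\gamma$ at positive vectors. We write $\gamma_\theta$ when the threshold matters.

Our first lemma describes the boundary of $R$. It is a Poisson counterpart of the stationarity conditions in [2], [15].

**Lemma 1.** *For every $\boldsymbol x>\boldsymbol 0$, the system*

$$c\,\Psi(\boldsymbol g)=\boldsymbol x,\qquad \lambda_j=g_j(K^{\mathsf T}\boldsymbol\lambda)_j\ \ \forall j,\qquad\sum_j\lambda_j=1\tag{2}$$

*has a unique positive solution $(c,\boldsymbol g,\boldsymbol\lambda)$. This solution is smooth in $\boldsymbol x$, and $c=\gamma(\boldsymbol x)$. Furthermore,*

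$$\log\gamma(\boldsymbol x)=1+\max_{\boldsymbol\lambda}\sum_j\lambda_j\log\frac{x_ju_j}{\lambda_j},\qquad \boldsymbol u\triangleq K^{\mathsf T}\boldsymbol\lambda,\tag{3}$$

*where the maximum is over positive probability vectors.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *The following hold for every topology.*

*(a) $\gamma_1(\boldsymbol x)\le\frac e2\sum_ix_i$.*

*(b) If $\theta\ge1$, then $\gamma_\theta(\boldsymbol x)\le\sqrt\theta\,\gamma_1(\boldsymbol x)$.*

*(c) If $\theta\ge1$ and $\boldsymbol x\in R(\boldsymbol r)$ is positive, then $1/\boldsymbol x\in H(\boldsymbol r)$.*

*Proof.* (a) At $\theta=1$ we have $K_{ij}+K_{ji}=1$, so $\sum_j\lambda_ju_j=1/2$. Jensen's inequality gives $\sum_j\lambda_j\log u_j\le\log\frac12$ and $\sum_j\lambda_j\log(x_j/\lambda_j)\le\log\sum_jx_j$. Now apply (3).

(b) Fix $\boldsymbol\lambda$. Because $\partial K_{ij}/\partial\log\theta=K_{ij}(1-K_{ij})$,

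$$\frac{\partial\log u_j}{\partial\log\theta}=1-\frac{\sum_i\lambda_iK_{ij}^2}{u_j}\le1-u_j.$$

For $\theta\ge1$ we have $\sum_j\lambda_ju_j\ge1/2$. The objective in (3) therefore grows at rate at most $1/2$ in $\log\theta$.

(c) Let $\boldsymbol x\le\Psi(\boldsymbol g)$ and set $p_i=1-e^{-g_i}$. Then $p_i=2e^{-g_i/2}\sinh(g_i/2)\ge g_ie^{-\kappa g_i}$. Convexity of the exponential gives $1-K_{ij}p_j\ge e^{-K_{ij}g_j}$. By (1), $\boldsymbol\tau(\boldsymbol p)\ge\Psi(\boldsymbol g)$. ∎

The next theorem is the basis of our lower bound. It says that at unit threshold, time sharing between Poisson loads achieves nothing that a single load cannot.

**Theorem 1.** *The set $R(\boldsymbol r)$ is convex for every $N$ and every $\boldsymbol r$ if and only if $\theta=1$. In particular, $\gamma_1$ is convex and subadditive.*

*Proof.* We begin with an expansion that is valid for all $\theta$. Fix a positive probability vector $\boldsymbol\lambda$, let $\boldsymbol u=K^{\mathsf T}\boldsymbol\lambda$ and $\boldsymbol g=\boldsymbol\lambda/\boldsymbol u$, and define

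$$F(\boldsymbol g')\triangleq\sum_i\lambda_i\frac{\Psi_i(\boldsymbol g')}{\Psi_i(\boldsymbol g)}.$$

Then $F(\boldsymbol g+\boldsymbol d)=\sum_i(\lambda_i+u_id_i)e^{-(K\boldsymbol d)_i}$. The linear terms in $\boldsymbol d$ cancel, because $\boldsymbol u^{\mathsf T}\boldsymbol d=\boldsymbol\lambda^{\mathsf T}K\boldsymbol d$. The quadratic terms are $\frac12\sum_m\lambda_m(K\boldsymbol d)_m^2-\sum_iu_id_i(K\boldsymbol d)_i$. Substituting $u_i=\sum_m\lambda_mK_{mi}$ gives

$$F(\boldsymbol g+\boldsymbol d)=1-\frac12\sum_m\lambda_m\,\boldsymbol d^{\mathsf T}M^{(m)}\boldsymbol d+O(\|\boldsymbol d\|^3),\tag{4}$$

where

$$M^{(m)}_{ij}\triangleq K_{mi}K_{ij}+K_{mj}K_{ji}-K_{mi}K_{mj}.$$

*Sufficiency.* Let $\theta=1$. Putting the three terms over a common denominator,

$$M^{(m)}_{ij}=\frac{2P_mP_iP_j}{(P_m+P_i)(P_m+P_j)(P_i+P_j)}=\frac{2P_mK_{mi}K_{mj}}{P_i+P_j}.$$

This is a scaled Cauchy matrix, and

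$$\boldsymbol d^{\mathsf T}M^{(m)}\boldsymbol d=2P_m\int_0^\infty\Big(\sum_iK_{mi}d_ie^{-P_iy}\Big)^2dy\ \ge0.\tag{5}$$

Let $\boldsymbol x(s)$ be an affinely parametrized segment in the positive orthant, and let $(c(s),\boldsymbol g(s),\boldsymbol\lambda(s))$ solve (2). Fix $s_0$ and construct $F$ from $\boldsymbol\lambda(s_0)$. By (2), the base point of $F$ is $\boldsymbol g(s_0)$.

Set $\phi(s)=F(\boldsymbol g(s))$. Equations (4) and (5) give $\phi(s_0)=1$, $\phi'(s_0)=0$, and $\phi''(s_0)\le0$. On the other hand,

$$c(s)\phi(s)=\sum_i\frac{\lambda_i(s_0)}{\Psi_i(\boldsymbol g(s_0))}\,x_i(s)$$

is affine in $s$. Differentiating twice at $s_0$ yields $c''(s_0)=-c(s_0)\phi''(s_0)\ge0$. Since $c(s)=\gamma_1(\boldsymbol x(s))$, the function $\gamma_1$ is convex, and so is $R$. Subadditivity follows from homogeneity.

*Necessity.* Suppose $R(\boldsymbol r)$ is convex, and take any positive probability vector $\boldsymbol\lambda$. The load $\boldsymbol g=\boldsymbol\lambda/\boldsymbol u$ maximizes

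$$\sum_i\lambda_i\log\Psi_i(\boldsymbol g')=\sum_i(\lambda_i\log g_i'-u_ig_i').$$

Hence $\Psi(\boldsymbol g)$ maximizes $\sum_i\lambda_i\log x_i$ over $R$. Differentiating along the segment from $\Psi(\boldsymbol g)$ to $\Psi(\boldsymbol g')$, which lies in $R$, gives $F(\boldsymbol g')\le1$ for every $\boldsymbol g'$. By (4), $\sum_m\lambda_mM^{(m)}$ is positive semidefinite. Letting $\boldsymbol\lambda$ approach a coordinate vector shows that each $M^{(m)}$ is positive semidefinite.

Assume this holds in every topology. Take arbitrary powers $P_1,\dots,P_n$ and add a node $m$ with $P_m\to0$. Then $K_{mi}\to1$, so the matrix

$$(K_{ij}+K_{ji}-1)_{i,j\le n}\tag{6}$$

is positive semidefinite. If $\theta<1$, its diagonal entries $2\kappa-1$ are negative, a contradiction.

If $\theta>1$, let $a=\log\theta$ and $\Lambda(y)=1/(1+e^{-y})$. The entries of (6) equal $\psi(\log P_j-\log P_i)$, where $\psi(y)=\Lambda(y+a)-\Lambda(y-a)$. Thus $\psi$ is a continuous, integrable, positive definite function. By Bochner's theorem, its Fourier transform is nonnegative.

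However, $\psi$ is the convolution of the indicator of $[-a,a]$ with the logistic density $\Lambda'$. Its transform is therefore

$$\frac{2\sin a\omega}{\omega}\cdot\frac{\pi\omega}{\sinh\pi\omega},$$

which is negative at $\omega=3\pi/(2a)$. This contradiction leaves only $\theta=1$. ∎

## IV. Limits on AoI with Perfect Information

### A. A Lower Bound for All Policies

We now return to the finite network. Convexity lets us replace any adaptive sequence of decisions by one static policy, at a cost controlled by the predictability.

**Theorem 2.** *Let $\theta\ge1$, and let $N$ and $\boldsymbol r$ be arbitrary. If a policy has predictability $\sigma$ and a finite AoI vector $\boldsymbol h$, then*

$$\sqrt\theta\,\Big(1+\frac{e\sigma}{4}\Big)(2\boldsymbol h-\boldsymbol 1)\in H(\boldsymbol r).$$

*Proof.* Let $\Psi^1$ denote $\Psi$ at threshold one. The entries of $K$ increase with $\theta$, so (1) gives $\tau_i(\boldsymbol p)\le e^{p_i/2}\Psi^1_i(\boldsymbol p)$. Since $e^{-p_i/2}\ge1-p_i/2$,

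$$\tau_i(\boldsymbol p)\le\Psi_i^1(\boldsymbol p)+\tfrac12p_i\tau_i(\boldsymbol p).$$

By subadditivity of $\gamma_1$ and Lemma 2(a),

$$\gamma_1(\boldsymbol\tau(\boldsymbol p))\le1+\frac e4\sum_ip_i\tau_i(\boldsymbol p).$$

Let $x_i(T)=\frac1T\sum_{t\le T}\mathbb E[s_i(t)]$. We have $\mathbb E[s_i(t)\mid\mathcal F_t]=\tau_i(\boldsymbol p(t))$. Theorem 1 and Jensen's inequality therefore give

$$\limsup_{T\to\infty}\gamma_1(\boldsymbol x(T))\le1+\frac{e\sigma}4.\tag{7}$$

Next we relate throughput to AoI, as in [7], [14]. If node $i$ has $S$ successes in $T$ slots, these slots split into at most $S+1$ runs on which its age is $1,2,3,\dots$. By Cauchy–Schwarz,

$$\sum_{t\le T}A_i(t)\ge\frac T2+\frac{T^2}{2(S+1)}.$$

Taking expectations and using Jensen's inequality again,

$$\liminf_{T\to\infty}x_i(T)\ge\frac1{2h_i-1}.\tag{8}$$

Because $\gamma_1$ is monotone and homogeneous, (7) and (8) imply

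$$\gamma_1\Big(\frac1{2\boldsymbol h-\boldsymbol 1}\Big)\le1+\frac{e\sigma}4.\tag{9}$$

Parts (b) and (c) of Lemma 2 now give the result. ∎

For example, take $\theta=1$ and attempt probabilities at most $1/8$. However a policy uses its information, some static policy is within a factor $2.17$ of it at every node simultaneously.

### B. Effect of Spatial Diversity

It is argued in [2] that spatial diversity improves performance relative to equal distances. Formula (3) shows that the improvement is monotone and applies to the whole Poisson region.

**Theorem 3.** *Let $\theta\ge1$ and $r_1\le\dots\le r_N$. If $r'_{i+1}/r'_i\ge r_{i+1}/r_i$ for all $i<N$, then $R(\boldsymbol r)\subseteq R(\boldsymbol r')$.*

*Proof.* Interpolate linearly between the logarithms of the two position vectors. For $i<j$, the gap $\Delta_{ij}=\log(P_i/P_j)$ is nonnegative and has derivative $\dot\Delta_{ij}\ge0$. With $a=\log\theta\ge0$, we have $K_{ji}=\Lambda(a+\Delta_{ij})$ and $K_{ij}=\Lambda(a-\Delta_{ij})$.

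For fixed $\boldsymbol\lambda$, the derivative of the objective in (3) is

$$\sum_{i<j}\lambda_i\lambda_j\dot\Delta_{ij}\left(\frac{\Lambda'(a+\Delta_{ij})}{u_i}-\frac{\Lambda'(a-\Delta_{ij})}{u_j}\right).$$

Here $u_i\ge u_j$ because $P_i\ge P_j$. The function $\Lambda'$ is even and decreases on $[0,\infty)$, so every term is nonpositive. Hence $\gamma$ does not increase along the path. ∎

## V. Optimizing AoI with a Topology Agnostic Threshold Policy

### A. The Threshold Policy

The policy THR has a common attempt probability $p$, a frame length $L$, and an integer threshold $\Gamma_i\ge L$ for each node. Slots are grouped into consecutive frames of length $L$, and node $i$ follows three rules.

1. It wakes up every $\Gamma_i$ slots, starting from an independent, uniformly random phase.
2. While awake, it sends a fresh update with probability $p$ in each slot.
3. It goes to sleep when its update is acknowledged or the current frame ends.

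THR differs from threshold ALOHA [6] in two ways. The timer runs from the last wake-up rather than the last success, so congestion cannot alter the phases. The end of a frame clears all contention, so congestion cannot persist. Frame boundaries can come from a slot counter or a periodic beacon.

A distant node needs no special treatment, because it simply stays awake for more attempts. We must show that this extra traffic stays bounded, however widely the nodes are spread. The next lemma provides such a bound at a small cost in throughput.

**Lemma 3.** *Let $\theta>0$, $\boldsymbol h\in H(\boldsymbol r)$, and $0<\eta\le1$. There is a vector $\boldsymbol g>\boldsymbol 0$ such that, with $y_i\triangleq\sum_{j\ne i}K_{ij}g_j$,*

$$\frac1{(1+\eta)h_i}\le g_ie^{-y_i}\ \ \forall i,\qquad\sum_ig_i\le Y\triangleq\frac3\kappa\log\frac2\eta.\tag{10}$$

*Proof.* Choose $\boldsymbol p$ with $1/\boldsymbol h\le\boldsymbol\tau(\boldsymbol p)$, and order the nodes so that $P_1\ge\dots\ge P_N$. Let $c=1/(1+\eta)$ and $D_0=0$, and define

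$$g_i=cp_ie^{-\kappa D_{i-1}},\qquad D_i=D_{i-1}+p_i-g_i.$$

Then $0<g_i\le p_i$. Since $K_{ij}\ge\kappa$ for $j<i$, we have $\sum_{j\ne i}K_{ij}(p_j-g_j)\ge\kappa D_{i-1}$. Therefore

$$g_ie^{-y_i}\ge cp_i\exp\Big(-\sum_{j\ne i}K_{ij}p_j\Big)\ge c\,\tau_i(\boldsymbol p),$$

which is the first inequality.

For the second, let $z_i=1-ce^{-\kappa D_i}$, so that $D_i-D_{i-1}=p_iz_{i-1}$. On $[0,1]$ we have $1-e^{-w}\ge w/2$ and $1+w/2\ge e^{w/3}$. Thus

$$z_i=z_{i-1}+ce^{-\kappa D_{i-1}}\big(1-e^{-\kappa p_iz_{i-1}}\big)\ge z_{i-1}\Big(1+\frac{\kappa g_i}2\Big)\ge z_{i-1}e^{\kappa g_i/3}.$$

The bound follows from $z_0\ge\eta/2$ and $z_N\le1$. ∎

**Theorem 4.** *For every $\theta>0$ and $0<\epsilon\le1$, there is a $p_0=p_0(\epsilon,\theta)>0$ with the following property. Let $0<p\le p_0$ and $L=\lceil p^{-5/4}\rceil$. For any $N$, $\beta$, $\boldsymbol r$, and $\boldsymbol h\in H(\boldsymbol r)$, the policy THR with thresholds*

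$$\Gamma_i=\max\{\lceil(1+\epsilon)h_i\rceil,\ L\}$$

*satisfies*

$$h_i^{THR}\le\Big(\frac12+\epsilon\Big)h_i+2L,\qquad\forall i.\tag{11}$$

*Proof.* See Appendix B. ∎

The topology enters only through the requirement that the targets $\boldsymbol h$ be feasible. For min-max AoI all targets equal one scalar, so every node runs the same rule.

The proof also bounds the expected AoI averaged over each individual frame, so there is no transient. Its constants are conservative, and (11) is intended for large networks.

### B. Performance Bounds

At $\theta=1$, Theorems 2 and 4 bound the adaptive AoI region on both sides by $\frac12H(\boldsymbol r)$, up to their stated errors. We record what this means for the three objectives of [2].

Let $J(\boldsymbol h)$ be the maximum of the $h_i$, their geometric mean, or a weighted average with weights in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$. Let $J^*(\boldsymbol r)$ be its minimum over static policies. Let $J_\sigma(\boldsymbol r)$ be its infimum over all policies with predictability at most $\sigma$.

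**Corollary 1.** *Let $\theta=1$ and fix $\sigma>0$. As $N\to\infty$, uniformly over topologies,*

$$\frac1{2(1+e\sigma/4)}\le\frac{J_\sigma(\boldsymbol r)}{J^*(\boldsymbol r)}\le\frac12+o(1).$$

*Proof.* The lower bound follows from Theorem 2, since $J$ is monotone and homogeneous.

For the upper bound, apply Theorem 4 to an optimal static vector $\boldsymbol h$, with $p=\min\{p_0,\sigma\}$. A slot has at most one success, so $\sum_i1/h_i\le1$. The maximum is then at least $N$, and the weighted average is at least $N\alpha_-/\alpha_+$. In both cases the term $2L$ is negligible.

For the geometric mean, (11) gives $h_i^{THR}\le(\frac12+\epsilon)h_i(1+4L/h_i)$. The geometric mean of the last factor is at most $e^{4L/N}$. In all three cases, let $N\to\infty$ and then $\epsilon\to0$. ∎

A guarantee is also available when nothing is known about the topology.

**Corollary 2.** *Let $\theta=1$. With the parameters of Theorem 4 and the common target $h_i=eN/2$, THR gives every node, in every topology, an AoI of at most*

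$$(1+2\epsilon)\frac{eN}4+2L.$$

*If all distances are equal, every policy with predictability $\sigma$ has $\max_ih_i\ge eN/(4+e\sigma)$.*

*Proof.* Parts (a) and (c) of Lemma 2 show that $\frac{eN}2\boldsymbol 1\in H(\boldsymbol r)$, which is the bound stated asymptotically in [2]. Theorem 4 gives the first claim.

With equal distances, $\sum_i\Psi_i(\boldsymbol g)=Ge^{-G/2}\le2/e$, where $G=\sum_ig_i$. Hence $\gamma_1(\boldsymbol x)\ge\frac e2\sum_ix_i$, and (9) gives the second claim. ∎

Round robin has AoI $(N+1)/2$, which is below $eN/4$ for $N\ge3$. The dependence on $\sigma$ therefore cannot be removed.

### C. Asymptotic Results for General Thresholds

Fix $n$ distances $\boldsymbol\rho=(\rho_1,\dots,\rho_n)$. Consider any sequence of networks with $N\to\infty$ and $N_k$ nodes on the ring of radius $\rho_k$, where $N_k/N\to\mu_k>0$. A sequence of policies *attains* $\boldsymbol b\in(0,\infty)^n$ if

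$$\limsup_{N\to\infty}\ \max_{i\in\text{ring }k}\frac{h_i}N\le b_k,\qquad\forall k.$$

**Theorem 5.** *Let $\theta>0$.*

*(a) Static policies can attain $\boldsymbol b$ if and only if $\boldsymbol\mu/\boldsymbol b\in R(\boldsymbol\rho)$.*

*(b) Policies with $\sigma\to0$ can attain $\boldsymbol b$ if and only if $\boldsymbol\mu/(2\boldsymbol b)\in\operatorname{conv}R(\boldsymbol\rho)$.*

*Proof.* See Appendix C. ∎

By Theorem 3, when $\theta\ge1$, spreading the rings apart can only enlarge both attainable sets.

**Corollary 3.** *At $\theta=1$, the attainable set in (b) is the attainable set in (a) scaled by $1/2$. For every $\theta\ne1$, there are $\boldsymbol\rho$ and $\boldsymbol\mu$ for which policies with $\sigma\to0$ improve the limiting static min-max AoI by a factor strictly greater than two.*

*Proof.* The first claim follows from Theorems 1 and 5.

If $\theta\ne1$, Theorem 1 provides $\boldsymbol\rho$ and a point $\boldsymbol x\in\operatorname{conv}R\setminus R$. Since $R$ is closed and contains positive vectors, we may take $\boldsymbol x>\boldsymbol 0$. Let $X=\sum_kx_k$ and $\boldsymbol\mu=\boldsymbol x/X$.

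By (b), the common normalized AoI $1/(2X)$ is attainable. By (a), applied also along subsequences, the normalized static min-max AoI tends to $\gamma(\boldsymbol\mu)=\gamma(\boldsymbol x)/X$. The ratio is $2\gamma(\boldsymbol x)>2$. ∎

## VI. Conclusion

We showed that the Poisson throughput region under Rayleigh capture is convex in every topology exactly at unit SIR threshold. At that threshold, adaptation with small attempt probabilities is asymptotically worth a factor of two in AoI. A threshold policy with one common attempt probability collects the whole gain. At every other threshold, time sharing gives a further gain in some topologies, and a convex hull describes the limit for ring networks.

Open questions include the largest possible time sharing gain for $\theta>1$, which Theorem 1 and Lemma 2(b) bound by $\sqrt\theta$, and the exact tradeoff between AoI and predictability when $\sigma$ does not vanish. It would also be useful to know which other fading laws give a convex region.

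## Appendix

### A. Proof of Lemma 1

Write $g_i=e^{z_i}$. Then $\log\gamma(\boldsymbol x)$ is the value of the convex program

$$\min_{\boldsymbol z,v}\ v\qquad\text{s.t.}\quad\log x_i-z_i+\sum_jK_{ij}e^{z_j}\le v,\ \ \forall i.$$

The minimum is attained, because $-z+\kappa e^z\to\infty$ as $|z|\to\infty$. Slater's condition holds, so there is no duality gap, and the KKT conditions are necessary and sufficient [16, Ch. 5].

Stationarity requires $\sum_j\lambda_j=1$ and $\lambda_j=g_ju_j$. Since $K$ is positive, every $\lambda_j$ is positive and every constraint is tight. The KKT conditions are thus exactly (2), with $c=e^v$. For a positive probability vector $\boldsymbol\lambda$, the Lagrangian is minimized at $\boldsymbol g=\boldsymbol\lambda/\boldsymbol u$, which gives (3).

The Lagrangian is strictly convex in $\boldsymbol z$, so the optimal $\boldsymbol g$ is unique. Let $D=\operatorname{diag}(\boldsymbol g)$. Then $\boldsymbol\lambda$ is the normalized Perron vector of the positive matrix $DK^{\mathsf T}$, so it is unique as well.

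For smoothness, linearize the KKT equations in $(\boldsymbol z,\boldsymbol\lambda,v)$. A vector $(\dot{\boldsymbol z},\dot{\boldsymbol\lambda},\dot v)$ in the kernel of the Jacobian satisfies

$$(KD-I)\dot{\boldsymbol z}=\dot v\boldsymbol 1,\qquad(DK^{\mathsf T}-I)\dot{\boldsymbol\lambda}+\operatorname{diag}(\boldsymbol\lambda)\dot{\boldsymbol z}=\boldsymbol 0,\qquad\boldsymbol 1^{\mathsf T}\dot{\boldsymbol\lambda}=0.$$

Multiplying the first equation by $\boldsymbol\lambda^{\mathsf T}$ gives $\dot v=0$. Multiplying the second by $\dot{\boldsymbol z}^{\mathsf T}$ then gives $\sum_j\lambda_j\dot z_j^2=0$, so $\dot{\boldsymbol z}=\boldsymbol 0$. By the Perron–Frobenius theorem, $\dot{\boldsymbol\lambda}$ is a multiple of $\boldsymbol\lambda$, and the third equation makes it zero. The Jacobian is nonsingular, and the implicit function theorem completes the proof. ∎

### B. Proof of Theorem 4

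Let $\eta=\frac15\log(1+\epsilon)$, and take $\boldsymbol g$, $y_j$, and $Y$ from Lemma 3. Define

$$x_j=\frac1{\Gamma_j},\qquad q_j=e^{-y_j-4\eta},\qquad q=e^{-Y-4\eta}\le q_j.$$

We have $\Gamma_j\ge e^{5\eta}h_j$. Together with (10) and the bound of $1/\kappa$ successes per slot, this gives

$$x_j\le g_jq_j,\qquad\sum_jx_j\le\frac1\kappa.\tag{12}$$

Assume throughout that $p\le\eta/(Y+4)$.

Fix a node $i$. We first study a frame with slots $1,\dots,L$ in which node $i$ wakes at slot $v$. Let $a_j(u)$ indicate that node $j$ wakes at slot $u$, and write $\mathcal A=(a_j)_{j\ne i}$. For $j\ne i$, the vectors $a_j$ are independent, each has at most one nonzero entry, and $\mathbb E[a_j(u)]=x_j$.

Let $\nu$ be the number of other nodes that wake in the frame. By (12), $\mathbb E[\nu]\le L/\kappa$. Let $f=f(v,\mathcal A)$ be the conditional probability that node $i$ has no success in the frame.

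**Step 1: Wake-up times are usually well spread.** Define

$$B_j(t)=p\sum_{k\notin\{i,j\}}K_{jk}\sum_{u\le t}(1-pq_k)^{t-u}a_k(u).$$

This is a sum over $k$ of independent variables in $[0,p]$. By (12), its mean is at most $\sum_{k\ne j}K_{jk}x_k/q_k\le y_j\le Y$. Its variance is therefore at most $pY$. Since $\eta\le1\le Y$, Bernstein's inequality gives

$$\mathbb P[B_j(t)>y_j+\eta]\le e^{-\eta^2/(3pY)}.$$

Call $\mathcal A$ *regular* if $\nu\le3L/\kappa$, and $B_j(t)\le y_j+\eta$ for all $t\le L$ and all nodes $j$ that wake in the frame, including $i$.

We have $\mathbb E[e^\nu]\le e^{(e-1)L/\kappa}$, so $\mathbb P[\nu>3L/\kappa]\le e^{-L}$. Also, $B_j(t)$ is independent of $a_j$. In a union bound, each node $j\ne i$ is therefore weighted by its probability $Lx_j$ of waking. It follows that

$$\mathbb P[\mathcal A\text{ is not regular}]\le\delta_1\triangleq e^{-L}+L\Big(1+\frac L\kappa\Big)e^{-\eta^2/(3pY)}.$$

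**Step 2: Interference stays bounded.** Condition on $v$ and a regular $\mathcal A$. Let $X_j(t)$ indicate that node $j$ is awake in slot $t$, and define

$$I_j(t)=p\sum_{k\ne j}K_{jk}X_k(t).$$

By (1), an awake node $j$ succeeds with conditional probability at least $pe^{-I_j(t)/(1-p)}$. Our bound on $p$ then gives

$$I_j(t)\le y_j+3\eta\quad\Longrightarrow\quad\mathbb E[s_j(t)\mid\mathcal F_t]\ge pq_jX_j(t).\tag{13}$$

Let $\xi_k(u)=\mathbb E[s_k(u)\mid\mathcal F_u]-s_k(u)$, and define

$$W_j(t)=p\sum_{u<t}\sum_{k\ne j}K_{jk}(1-pq_k)^{t-1-u}\xi_k(u).$$

For fixed $j$ and $t$, this is a sum over $u$ of fewer than $L$ martingale differences. Each has absolute value at most $p/\kappa$, because a slot has at most $1/\kappa$ successes. By Azuma's inequality and a union bound, $W_j(t)\le\eta$ for all waking nodes $j$ and all $t\le L$, except with probability at most

$$\delta_2\triangleq L\Big(1+\frac{3L}\kappa\Big)e^{-\eta^2\kappa^2/(2p^2L)}.$$

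When these bounds on $W_j(t)$ hold, we claim that $I_j(t)\le y_j+3\eta$ for all waking $j$ and all $t$. Suppose the claim holds before slot $t$. Nodes that do not wake have $X_k=0$, so (13) gives, for every $k$ and every $u<t$,

$$X_k(u+1)=X_k(u)-s_k(u)+a_k(u+1)\le(1-pq_k)X_k(u)+\xi_k(u)+a_k(u+1).$$

Iterate from $X_k(1)=a_k(1)$, multiply by $pK_{jk}$, and sum over $k\ne j$. The wake-up of node $i$ contributes at most $p$, so

$$I_j(t)\le B_j(t)+p+W_j(t)\le y_j+3\eta.$$

This proves the claim by induction.

Let $m=L-v+1$. Consider the event that, in each of its $m$ slots, node $i$ has $I_i(t)\le y_i+3\eta$ and does not succeed. By (13) and successive conditioning, this event has probability at most $(1-pq)^m$. Hence, for regular $\mathcal A$,

$$f\le(1-pq)^m+\delta_2.\tag{14}$$

**Step 3: Failures are rare.** Let $v$ be uniform on $\{1,\dots,L\}$ and independent of $\mathcal A$. We bound $\mathbb E[f/(1-f)]$.

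Suppose $\delta_2\le(pq)^2/2$, and write $b=(1-pq)^m$. Then $1-b\ge pq$ and $b/(1-b)\le1/(mpq)$. For regular $\mathcal A$, (14) gives $1-f\ge(1-b)/2$, and therefore

$$\frac f{1-f}\le\frac2{mpq}+p.$$

For arbitrary $\mathcal A$, node $i$ succeeds if it is the only transmitter in slot $v$. Thus $1-f\ge p(1-p)^\nu$. Since $p\le1/2$, we have $(1-p)^{-2}\le1+6p$, and so $\mathbb E[(1-p)^{-2\nu}]\le e^{6pL/\kappa}$. Averaging over $m$ and applying Cauchy–Schwarz to the irregular case,

$$\mathbb E\Big[\frac f{1-f}\Big]\le\frac{2(1+\log L)}{Lpq}+p+\frac{e^{3pL/\kappa}\sqrt{\delta_1}}p.\tag{15}$$

Now let $p\to0$ with $L=\lceil p^{-5/4}\rceil$. Then

$$pL\sim p^{-1/4},\qquad\delta_1=e^{-\Omega(1/p)},\qquad\delta_2=e^{-\Omega(p^{-3/4})}.$$

So the condition on $\delta_2$ eventually holds, and the right side of (15) tends to zero. Apart from $p$, these bounds involve only $\eta$ and $\kappa$. Hence there is a $p_0(\epsilon,\theta)$ such that, for all $p\le p_0$,

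$$\mathbb E\Big[\frac f{1-f}\Big]\le\eta.\tag{16}$$

**Step 4: From failures to AoI.** Extend the frames and wake-up sequences to all integer times. This can only increase $A_i(t)$ for $t\ge1$, since the original process has $A_i(1)=1$.

Choose $t$ uniformly from any fixed frame. Let $w_1>w_2>\cdots$ be the wake-up slots of node $i$ at or before $t-L$. They lie in distinct frames, all of which end before slot $t$.

The variable $t-L-w_1$ is uniform on $\{0,\dots,\Gamma_i-1\}$ and independent of $t$. Consequently, each $w_l$ has a uniform position within its frame. The wake-up sequences of the other nodes are stationary and independent of $t$ and $w_l$. The conditional failure probability $f_l$ of the frame containing $w_l$ thus has the same distribution as $f$ in (16).

Given $t$ and all phases, different frames evolve independently. The $f_l$ may be dependent through the phases, but Hölder's inequality gives

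$$\mathbb P[\text{the wake-ups }w_1,\dots,w_k\text{ all fail}]=\mathbb E\Big[\prod_{l=1}^kf_l\Big]\le\mathbb E[f^k].$$

If $k$ is the smallest index for which $w_k$ leads to a success, then $A_i(t)\le t-w_1+(k-1)\Gamma_i$. Summing the tail probabilities and using (16),

$$\mathbb E[A_i(t)]\le L+\frac{\Gamma_i}2+\Gamma_i\sum_{k\ge1}\mathbb E[f^k]\le L+\Big(\frac12+\eta\Big)\Gamma_i.$$

Finally, $\Gamma_i\le(1+\epsilon)h_i+L$ and $\eta\le\epsilon/5$. The right side is therefore at most $(\frac12+\epsilon)h_i+2L$. This holds for every frame, which proves (11). ∎

### C. Proof of Theorem 5

Here $\Psi$ and $R$ refer to the $n$ distances $\boldsymbol\rho$. Both $R$ and $\operatorname{conv}R$ are compact, and both are closed under decreasing coordinates within the nonnegative orthant.

**Part (a).** Suppose $\boldsymbol\mu/\boldsymbol b\le\Psi(\boldsymbol g)$. Give each node $i$ of ring $k$ the probability $g_k/N_k$. By (1), $N_k\tau_i\to\Psi_k(\boldsymbol g)$, so $\boldsymbol b$ is attained.

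Conversely, suppose static policies attain $\boldsymbol b$, and fix $0<\eta\le1$. For large $N$, the vector with entries $(1+\eta)Nb_k$ on ring $k$ lies in $H$. Lemma 3 gives node loads $g_i$ with sum at most $Y$ and

$$x_i\triangleq\frac1{(1+\eta)^2Nb_k}\le g_ie^{-y_i},\qquad i\in\text{ring }k.$$

Replace each $g_i$ by $\min\{g_i,e^Yx_i\}$. The inequalities are preserved, because every $y_i$ is at most $Y$ and does not increase. Now $\max_ig_i\to0$.

Let $\boldsymbol G$ be the vector of total loads on the rings. On ring $k$ we have $y_i=(K\boldsymbol G)_k-\kappa g_i$. Summing over the ring gives

$$\frac{N_k}{(1+\eta)^2Nb_k}\le e^{o(1)}\Psi_k(\boldsymbol G).$$

Letting $N\to\infty$ and then $\eta\to0$ shows that $\boldsymbol\mu/\boldsymbol b\in R$.

**Part (b), necessity.** For a vector $\boldsymbol p$ of attempt probabilities, let $\boldsymbol G$ be its vector of ring sums. For $i$ in ring $k$, (1) gives

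$$(1-p_i)\tau_i(\boldsymbol p)\le e^{-\kappa p_i}\tau_i(\boldsymbol p)\le p_ie^{-(K\boldsymbol G)_k}.$$

Summing over the ring,

$$\sum_{i\in\text{ring }k}\tau_i(\boldsymbol p)\le\Psi_k(\boldsymbol G)+\sum_ip_i\tau_i(\boldsymbol p).$$

Apply this to $\boldsymbol p(t)$, take expectations, and average over time. Inequality (8) holds for every $\theta$. By compactness, there is a point $\boldsymbol z\in\operatorname{conv}R$ with

$$\sum_{i\in\text{ring }k}\frac1{2h_i}\le z_k+\sigma,\qquad\forall k.$$

Letting $N\to\infty$ with $\sigma\to0$ gives $\boldsymbol\mu/(2\boldsymbol b)\in\operatorname{conv}R$.

**Part (b), sufficiency.** Let $\boldsymbol\mu/(2\boldsymbol b)\in\operatorname{conv}R$ and fix $0<\epsilon\le1$. Approximate the convex weights by rationals and the loads by positive vectors. This gives an integer $M$ and positive vectors $\boldsymbol x^m=\Psi(\boldsymbol g^m)$ such that

$$\bar{\boldsymbol x}\triangleq\frac1M\sum_{m=1}^M\boldsymbol x^m\ge\frac{\boldsymbol\mu}{2(1+\epsilon)\boldsymbol b}.$$

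Divide the slots into $M$ subchannels by their index modulo $M$. Assign a fraction $x_k^m/(M\bar x_k)$ of ring $k$ to subchannel $m$, up to rounding.

Apply the static construction of part (a) with load $\boldsymbol g^m$ on subchannel $m$. It gives the ring-$k$ nodes there an AoI of $(1+o(1))N\mu_k/(M\bar x_k)$, measured in slots of that subchannel. Run THR on each subchannel with these targets.

AoI in ordinary slots is at most $M$ times AoI in subchannel slots. Theorem 4 therefore gives

$$\limsup_{N\to\infty}\ \max_{i\in\text{ring }k}\frac{h_i}N\le\Big(\frac12+\epsilon\Big)\frac{\mu_k}{\bar x_k}\le(1+2\epsilon)(1+\epsilon)b_k.$$

Taking $p=\min\{p_0,\epsilon\}$ ensures $\sigma\le\epsilon/\kappa$. Letting $\epsilon$ decrease to zero sufficiently slowly with $N$ gives a sequence of policies that attains $\boldsymbol b$ with $\sigma\to0$. ∎
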